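\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\vtheta}{\bm{\theta}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mP}{\bm{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Proving the Dimension-Free Rate of MeZO\\with Just Two Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

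\begin{document}
\maketitle

\begin{abstract}
Zeroth-order (ZO) methods can fine-tune very large language models, although their worst-case rates deteriorate with the number of parameters. The dimension-free rate of Malladi et al.\ accounts for this by replacing the number of parameters with a local effective rank. Its proof rests on a quoted formula for a fourth-moment tensor and an expansion over pairs of examples and perturbations. In this work, we give a short proof that needs neither. The second-moment matrix of the ZO estimate is a Hessian, and symmetry forces it to be the Hessian of a multiple of $\norm{\vx}^4$. We show that (1) this yields the full theorem, with the original constant, without evaluating any integral or matrix entry; (2) the Gaussian version follows with one additional exponential moment; (3) at a small cost in the constant, a pointwise bound on the trace of the Hessian suffices.
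\end{abstract}

\section{Introduction}

Fine-tuning with zeroth-order (ZO) methods avoids the memory cost of backpropagation, because the model is only ever evaluated. The price is a noisy gradient estimate: with $d$ parameters, its mean squared norm is about $d$ times that of the gradient, and standard analyses lose a factor of $d$ as a result~\citep{nesterov}. \citet{mezo} found that their ZO optimizer, MeZO, nonetheless trains models with billions of parameters. Their main theorem offers an explanation. If the Hessian near the iterate is dominated by a matrix of effective rank $r$, then the factor lost in each step is governed by $r$ in place of $d$.

After a Taylor expansion, all the work in this theorem lies in finding the second-moment matrix of the estimate. The original proof expands that matrix over pairs of examples and pairs of perturbations. It then inserts, without derivation, a formula for the tensor $\E[\vz^{\otimes 4}]$ of a random point $\vz$ on the sphere. Finally, it splits the result into a full-gradient part and a covariance part, bounds each, and recombines them.

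In this work, we obtain the matrix by differentiation. For a fixed gradient $\vx$, the estimate is $(\vz^\top\vx)\vz$, and its outer product with itself is $\frac1{12}\nabla_{\vx}^2(\vz^\top\vx)^4$. By symmetry, $\E(\vz^\top\vx)^4$ is a multiple of $\norm{\vx}^4$, so it is enough to differentiate $\norm{\vx}^4$ twice. The resulting moment formula is known, and the device goes back to work on sums of powers~\citep{hilbert,reznick}. The Taylor step is the same as in~\citep{mezo}. We contribute the following:
\begin{enumerate}
\item We prove Theorem~1 of~\citep{mezo} from first principles, for every dimension, batch size and number of perturbations, and with a dominating matrix that may be indefinite (Theorem~\ref{thm:main}). The constant is the original one, which cannot be improved. Appendix~\ref{app:main} contains the whole proof.
\item We prove the Gaussian version, Theorem~2 of~\citep{mezo}, using one exponential moment in place of eighth moments and a separate $\chi^2$ tail bound (Theorem~\ref{thm:gauss}).
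\item As a supplement, we use the same symmetry to dispense with the dominating matrix, at the cost of changing $r$ to $r+2$ (Proposition~\ref{prop:pointwise}).
\end{enumerate}

\section{Zeroth-order optimization}\label{sec:prelims}

We adopt the setting of~\citep{mezo}. Each example in a finite dataset $\cD$ has a differentiable loss on $\RR^d$. We write $\cL(\vtheta)$ for the average loss over $\cD$, and $\cL(\vtheta;\cB)$ for the average over a uniformly random minibatch $\cB$ of size $B$. Throughout, $\cL$ is twice differentiable and $\ell$-smooth, so $-\ell\mI\preceq\nabla^2\cL\preceq\ell\mI$.

We study one step from an iterate $\vtheta_t$, and all expectations are conditional on $\vtheta_t$. Put $\vg=\nabla\cL(\vtheta_t;\cB)$, and let $G$ be the largest norm of a single-example gradient at $\vtheta_t$. We will use only two properties of the minibatch:
\begin{equation}\label{eq:batch}
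\E\vg=\nabla\cL(\vtheta_t),\qquad \norm{\vg}\le G.
\end{equation}
A perturbation $\vz\in\RR^d$ is \emph{spherical} if it is uniform on the sphere of radius $\sqrt d$, and \emph{Gaussian} if $\vz\sim\mathcal N(0,\mI)$.

\begin{definition}[$n$-SPSA estimate~\citep{spall,mezo}]\label{def:spsa}
Draw i.i.d.\ perturbations $\vz_1,\dots,\vz_n$, independently of $\cB$. The estimate of the gradient is
\[
\vv=\lim_{\epsilon\to0}\frac1n\sum_{i=1}^n
\frac{\cL(\vtheta_t+\epsilon\vz_i;\cB)-\cL(\vtheta_t-\epsilon\vz_i;\cB)}{2\epsilon}\,\vz_i
=\frac1n\sum_{i=1}^n(\vz_i^\top\vg)\,\vz_i .
\]
\end{definition}

\begin{definition}[ZO-SGD]
A step of ZO-SGD with learning rate $\eta>0$ moves to $\vtheta_{t+1}=\vtheta_t-\eta\vv$.
\end{definition}

The proofs in~\citep{mezo} also take $\epsilon\to0$. We put the limit in the definition because the theorem is false for fixed $\epsilon>0$.\footnote{Take $d=1$, one example, $\cL(\theta)=\theta^2+\theta-\sin\theta$ and $\theta_t=0$. Then $1\le\cL''\le3$, so Assumption~\ref{as:rank} holds with $\mH=\ell=3$ and $r=1$. Since $\cL'(0)=0$, the right side of~\eqref{eq:main} vanishes. The finite-difference estimate is $(\epsilon-\sin\epsilon)/\epsilon\ne0$, so the step leaves the unique minimizer and the loss increases.}

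\section{Theory}\label{sec:theory}

We first state the moment formula and the dimension-free rate, and then turn to two variants. The proofs appear in the same order in Appendix~\ref{app:proofs}.

\subsection{Per-step analysis}

With the minibatch held fixed, $\vv$ is an average of $n$ independent copies of $(\vz^\top\vg)\vz$. The following lemma gives the mean and the second moment of one copy.

\begin{lemma}[Moments by Differentiation]\label{lem:moments}
For every $\vx\in\RR^d$,
\begin{equation}\label{eq:moments}
\E[\vz\vz^\top]=\mI,\qquad
\E\big[(\vz^\top\vx)^2\vz\vz^\top\big]=\kappa\big(\norm{\vx}^2\mI+2\vx\vx^\top\big),
\end{equation}
where $\kappa=d/(d+2)$ for spherical $\vz$ and $\kappa=1$ for Gaussian $\vz$.
\end{lemma}

The term $\norm{\vx}^2\mI$ is the source of the classical factor $d$. Against a curvature matrix $\mH$, however, it contributes only $\norm{\vx}^2\tr\mH$. The assumption of \citet{mezo} controls this trace.

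\begin{assumption}[Local $r$-effective rank~\citep{mezo}]\label{as:rank}
For a given $r>0$, some symmetric matrix $\mH\preceq\ell\mI$, which may depend on $\vtheta_t$, satisfies
\begin{enumerate}
\item $\nabla^2\cL(\vtheta)\preceq\mH$ whenever $\norm{\vtheta-\vtheta_t}\le\eta dG$;
\item $\tr\mH\le r\norm{\mH}_{op}$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Dimension-Free Rate; Theorem~1 of~\citep{mezo}]\label{thm:main}
Under Assumption~\ref{as:rank}, a step of ZO-SGD with $n$ spherical perturbations satisfies
\begin{equation}\label{eq:main}
\E\cL(\vtheta_{t+1})-\cL(\vtheta_t)\le
-\eta\norm{\nabla\cL(\vtheta_t)}^2+\frac12\eta^2\ell\,\gamma\,\E\norm{\nabla\cL(\vtheta_t;\cB)}^2,
\end{equation}
where
\[
\gamma=1+\frac{\kappa(r+2)-1}{n}=1+\frac{dr+d-2}{n(d+2)}.
\]
\end{theorem}

This is exactly the value of $\gamma$ reached in the proof in~\citep{mezo}, so the comparison with SGD and the global rate deduced there carry over unchanged. Since $\frac13\le\kappa\le1$, we have $\frac r{3n}\le\gamma\le\frac{3r}n$ when $n\le r$, which is the stated order $\Theta(r/n)$. For arbitrary $n$ and $r\ge1$ the order is $\Theta(1+r/n)$.

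\paragraph{The constant is attained.}
Let $\mP$ be an orthogonal projection of rank $r$, and take a single example with loss $\frac\ell2\vtheta^\top\mP\vtheta$ and an iterate with $\mP\vtheta_t\ne0$. For $\mH=\ell\mP$ the Taylor expansion is exact, $\tr\mH=\ell r$, and $\mH\vg=\ell\vg$. The bounds~\eqref{eq:taylor} and~\eqref{eq:curv} in the proof are then equalities, and hence so is~\eqref{eq:main}. In particular, the additive $1$ in $\gamma$ cannot be dropped when $n\gg r$.

\subsection{Gaussian perturbations}

A Gaussian step can leave any fixed ball. As in~\citep{mezo}, we double the radius and pay for the rare steps that escape.\footnote{The Gaussian form of the assumption in~\citep{mezo} does not repeat the condition $\mH\preceq\ell\mI$, but the proof there uses it. We keep it as well.}

\begin{theorem}[Dimension-Free Rate, Gaussian $\vz$; Theorem~2 of~\citep{mezo}]\label{thm:gauss}
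Let Assumption~\ref{as:rank} hold with radius $2\eta dG$. For $n$ Gaussian perturbations, inequality~\eqref{eq:main} holds with $\gamma=1+(r+1)/n$ once its right side is increased by
\[
12d^2(2/e)^{nd/2}\,\eta^2\ell G^2=\eta^2\ell G^2\exp(-\Omega(nd)).
\]
\end{theorem}

\subsection{Pointwise curvature bounds}

Assumption~\ref{as:rank} asks one matrix to dominate the Hessian on a whole ball, which is costly if the directions of curvature rotate~\citep{akiyama}. Symmetry lets us avoid this requirement. The part of $\vv$ orthogonal to $\vg$ has a uniformly random direction, and averages over spheres are controlled by the Laplacian alone. Neither theorem above depends on the next result.

\begin{proposition}[Pointwise Trace Bound]\label{prop:pointwise}
Let $d\ge2$, $r>0$ and $\cL\in C^2$. In place of Assumption~\ref{as:rank}, suppose that $\tr\nabla^2\cL(\vtheta)\le\ell r$ whenever $\norm{\vtheta-\vtheta_t}\le\eta dG$. For $n$ spherical perturbations, inequality~\eqref{eq:main} holds with $\gamma=1+(\kappa(r+4)-1)/n$.
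\end{proposition}

\section{Related work}

\paragraph{Dimension-free zeroth-order optimization}
Theorems~\ref{thm:main} and~\ref{thm:gauss} are due to \citet{mezo}, as is the plan of combining a local Taylor bound with the second moment of the estimate. \citet{yue} obtained rates governed by the Hessian trace for Gaussian perturbations on convex quadratics. \citet{dpzero} treated spherical perturbations in private optimization, under a global two-sided matrix bound. The shortest related argument we know is the one outlined by \citet[Section~4.5]{peng}. It concerns one Gaussian perturbation, no minibatch and a positive semidefinite $\mH$, and it takes the Gaussian case of~\eqref{eq:moments}, paired with $\mH$, as an input. Our proof covers the general statement and includes the derivation of that input.

\paragraph{Moments of random directions}
Formula~\eqref{eq:moments} is standard, and its Gaussian case is an instance of Isserlis' theorem~\citep{isserlis}. Such moments have been computed entry by entry~\citep{berahas}, by integration in spherical coordinates~\citep{feng}, and by using rotations to determine the whole fourth-moment operator~\citep{hopkins}. The fact that the spherical average of $(\vz^\top\vx)^{2k}$ is a multiple of $\norm{\vx}^{2k}$ underlies Hilbert's solution of Waring's problem~\citep{hilbert}, and \citet{reznick} applied differential operators to this identity. Our proof of Lemma~\ref{lem:moments} is a small instance of that technique.

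\paragraph{Pointwise curvature conditions}
\citet{akiyama} analyzed the two-point Gaussian method under a global pointwise bound on the trace norm of the Hessian. That proof uses the Gaussian Poincar\'e inequality and a Bochner identity, and one of its steps averages over rotations about an axis, as we do for Proposition~\ref{prop:pointwise}. \citet{peng} analyzed a three-point method under a pointwise bound on the sum of the positive eigenvalues. Besides smoothness, Proposition~\ref{prop:pointwise} needs only a local bound on the signed trace. It does not imply those results, which use actual function values rather than the limit $\epsilon\to0$.

\section{Conclusion}

The dimension-free rate of MeZO follows, with its sharp constant, from Taylor's theorem and the Hessian of $\norm{\vx}^4$. Differentiation replaces the fourth-moment tensor, and conditioning on the minibatch removes the sums over examples and the gradient covariance. Like the original analysis, ours is limited to vanishing $\epsilon$ and rotation-invariant perturbations. It would be interesting to find an equally short proof of a version of Proposition~\ref{prop:pointwise} for fixed $\epsilon$, with an error term free of $d$.

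\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of the dimension-free rate}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
The law of $\vz$ is invariant under orthogonal maps, so the law of $\vz^\top\vx$ depends only on $\norm{\vx}$. By homogeneity, there are constants $c$ and $\kappa$ with
\[
\E(\vz^\top\vx)^2=c\norm{\vx}^2,\qquad \E(\vz^\top\vx)^4=3\kappa\norm{\vx}^4 .
\]
These are identities between polynomials in $\vx$, so we may take Hessians under the expectation. As $\nabla^2\norm{\vx}^4=4\norm{\vx}^2\mI+8\vx\vx^\top$, we get
\[
\E[\vz\vz^\top]=c\mI,\qquad
\E\big[(\vz^\top\vx)^2\vz\vz^\top\big]=\kappa\big(\norm{\vx}^2\mI+2\vx\vx^\top\big).
\]
Now take traces. The first equation gives $c=1$, since $\E\norm{\vz}^2=d$. On the sphere, the second gives $d\norm{\vx}^2=\kappa(d+2)\norm{\vx}^2$. For Gaussian $\vz$, the number $3\kappa$ is the fourth moment of a standard normal variable, so $\kappa=1$.
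\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Cauchy--Schwarz, $\norm{\vv}\le d\norm{\vg}\le dG$. The segment from $\vtheta_t$ to $\vtheta_{t+1}$ therefore lies in the ball of Assumption~\ref{as:rank}, and Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\cL(\vtheta_{t+1})-\cL(\vtheta_t)\le-\eta\nabla\cL(\vtheta_t)^\top\vv+\tfrac12\eta^2\,\vv^\top\mH\vv .
\end{equation}
Given $\cB$, the vector $\vv$ averages $n$ independent copies of $(\vz^\top\vg)\vz$. Lemma~\ref{lem:moments} gives $\E[\vv\mid\cB]=\vg$ and
\begin{equation}\label{eq:second}
\E[\vv\vv^\top\mid\cB]=\frac{n-1}{n}\,\vg\vg^\top+\frac\kappa n\big(\norm{\vg}^2\mI+2\vg\vg^\top\big).
\end{equation}
Since $-\ell\mI\preceq\nabla^2\cL(\vtheta_t)\preceq\mH\preceq\ell\mI$, we have $\norm{\mH}_{op}\le\ell$. Hence $\tr\mH\le\ell r$ and $\vg^\top\mH\vg\le\ell\norm{\vg}^2$. Multiplying~\eqref{eq:second} by $\mH$ and taking the trace yields
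\begin{equation}\label{eq:curv}
\E[\vv^\top\mH\vv\mid\cB]\le\Big(\frac{n-1}{n}+\frac{\kappa(r+2)}{n}\Big)\ell\norm{\vg}^2=\gamma\ell\norm{\vg}^2 .
\end{equation}
Take expectations in~\eqref{eq:taylor} and use~\eqref{eq:batch} and~\eqref{eq:curv} to obtain~\eqref{eq:main}.
\end{proof}

\subsection{Proof for Gaussian perturbations}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $N=nd$ and $Q=\sum_i\norm{\vz_i}^2$, so that $Q\sim\chi^2_N$ and $\norm{\vv}\le GQ/n$. If $Q\le2N$, the step stays in the ball of radius $2\eta dG$ and~\eqref{eq:taylor} holds. Otherwise we use the global bound $\nabla^2\cL\preceq\ell\mI\preceq\mH+2\ell\mI$. In both cases,~\eqref{eq:taylor} holds after adding
\[
\eta^2\ell G^2\,n^{-2}Q^2\,\mathbf 1\{Q>2N\}
\]
to its right side. The original terms of~\eqref{eq:taylor} are averaged exactly as before, now with $\kappa=1$, which gives $\gamma=1+(r+1)/n$.

For the added term, note that $\mathbf 1\{Q>2N\}\le e^{Q/4-N/2}$. The density of $Q$ is proportional to $q^{N/2-1}e^{-q/2}$, so the substitution $q=2s$ shows that $\E[Q^2e^{Q/4}]=2^{N/2+2}\,\E Q^2=2^{N/2+2}N(N+2)$. Therefore
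\[
n^{-2}\,\E\big[Q^2\mathbf 1\{Q>2N\}\big]\le\frac{4N(N+2)}{n^2}(2/e)^{N/2}\le12d^2(2/e)^{nd/2}.\qedhere
\]
\end{proof}

\subsection{Proof for pointwise curvature bounds}

We use the mean value inequality~\citep[Theorem~2.1]{gt}: if a $C^2$ function on $\RR^k$ has nonpositive Laplacian on a closed ball, then its average over the boundary sphere is at most its value at the center. For $k=1$ this is midpoint concavity.

\begin{proof}[Proof of Proposition~\ref{prop:pointwise}]
Condition on $\cB$, and suppose first that $\vg\ne0$. Write $\vv=a\vg+\vw$ with $\vw\in V=\vg^\perp$, and let $\rho=\norm{\vw}$. From $\E\vv=\vg$ and~\eqref{eq:second}, neither of which uses Assumption~\ref{as:rank}, we read off
\begin{equation}\label{eq:parts}
\E a=1,\qquad \E a^2=1+\frac{3\kappa-1}{n},\qquad \E\rho^2=\frac{\kappa(d-1)}{n}\norm{\vg}^2 .
\end{equation}
If an orthogonal map fixing $\vg$ is applied to all the $\vz_i$, their joint law and the value of $a$ are unchanged, while $\vw$ is transformed by that map. Hence, given $a$ and $\rho$, the vector $\vw$ is uniform on the sphere of radius $\rho$ in $V$.

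Fix $a$ and $\rho$, and let $f(\vy)=\cL(\vtheta_t-\eta a\vg-\eta\vy)$ for $\vy\in V$. When $\norm{\vy}\le\rho$, we have $\norm{a\vg+\vy}\le\norm{\vv}\le dG$, so the Laplacian of $f$ on $V$ satisfies
\[
\Delta f=\eta^2\Big(\tr\nabla^2\cL-\frac{\vg^\top\nabla^2\cL\,\vg}{\norm{\vg}^2}\Big)\le\eta^2\ell(r+1).
\]
Apply the mean value inequality to $f(\vy)-\frac{\eta^2\ell(r+1)}{2(d-1)}\norm{\vy}^2$, and bound $f(0)$ by $\ell$-smoothness:
\[
\E[\cL(\vtheta_{t+1})\mid \cB,a,\rho]-\cL(\vtheta_t)\le
-\eta a\,\nabla\cL(\vtheta_t)^\top\vg+\frac{\eta^2\ell}{2}\Big(a^2\norm{\vg}^2+\frac{r+1}{d-1}\rho^2\Big).
\]
Averaging with~\eqref{eq:parts} gives
\[
\E[\cL(\vtheta_{t+1})\mid\cB]-\cL(\vtheta_t)\le
-\eta\nabla\cL(\vtheta_t)^\top\vg+\frac{\eta^2\ell}{2}\Big(1+\frac{\kappa(r+4)-1}{n}\Big)\norm{\vg}^2 .
\]
If $\vg=0$, both sides vanish. Taking the expectation over $\cB$ completes the proof.
\end{proof}

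\end{document}
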